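# Habituation and lock-in: A sharp threshold for reinforcement learning in games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Bush–Mosteller reinforcement learning with learning rate $l$, when aspirations follow past payoffs at a habituation rate $h$ and there are no trembles. Let an even number $N$ of learners be randomly paired in every round to play a Prisoner's Dilemma with $2P<T+S<2R$. As $l\to0$, the asymptotic frequency of lock-in to universal cooperation tends to one if $h/l^2$ stays below a critical constant $\kappa_N$, and to zero if it stays above. The constant is of order $1/N$, and $\kappa_2$ is computed by an explicit integral. The expected motion is the same on both sides of the threshold. Two one-sided bounds exhibit the scale $l^2$ in general finite games. Finally, in games where every player can veto agreement and few actions lead to one, learners with $l\to0$ and $h/l^2\to0$ select the Kalai–Smorodinsky outcome, up to an explicit error.

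*JEL classification:* C73; C78

*Keywords:* Reinforcement learning; Bush and Mosteller; Endogenous aspirations; Cooperation; Large deviations; Bargaining

## 1. Introduction

A reward that arrives in every round soon stops feeling like one. Learners who are subject to this effect, known as habituation, judge each payoff against an aspiration level that drifts towards what they have been receiving. This paper asks what such learners end up playing in Bush and Mosteller's (1955) linear model (the BM model).

With *fixed* aspirations the model is well understood in $2\times2$ games. Macy and Flache (2002) identified self-correcting equilibria (SCEs), which attract the expected motion, and self-reinforcing equilibria (SREs), in which a mutually satisfactory outcome is repeated forever. Building on Börgers and Sarin (1997), Izquierdo et al. (2007) showed that the former govern the transient behavior of slow learners, while the latter typically govern the asymptotic behavior. In the Prisoner's Dilemma, aspirations fixed between the punishment and reward payoffs lead to cooperation with probability one, although cooperation is unstable under the expected motion.

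That conclusion rests on aspirations chosen by the modeler. Macy and Flache's full model lets aspirations adapt, and their simulations indicated that habituation undermines cooperation. Masuda and Nakamura (2011) also found little cooperation in this model, and obtained more by strengthening the stimuli. Börgers and Sarin (2000) analyzed adaptive aspirations for a single decision maker. I know of no theorem on the asymptotic behavior of the full model in games. Norman's (1968) contraction theory, which settles the case of fixed aspirations, is not directly available, because the stimulus vanishes as the aspiration approaches the payoff.

The answer turns out to depend on how the habituation rate $h$ compares with the *square* of the learning rate $l$. All results concern small $l$.

- **A sharp threshold** (Propositions 3 and 4). For $N$ randomly paired players in a Prisoner's Dilemma with $2P<T+S<2R$, cooperation prevails if $h/l^2$ stays below a constant $\kappa_N$ and fails if it stays above. The constant is of order $1/N$. For two players with payoffs $[4,3,1,0]$ it is about $0.33$.
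- **General games** (Propositions 1 and 2). A completely mixed SCE whose payoffs equal the aspirations carries no asymptotic weight if some deterministic outcome pays everyone more and $h/l^2$ is small. If $h/l^2$ is large, a player with two actions does not lock in to a strictly dominated one.
- **Selection** (Proposition 5). Suppose every player can veto agreement and few actions lead to one. If $h/l^2\to0$, play concentrates on outcomes that nearly maximize the smallest normalized payoff, for any number of players.

The threshold comes from a race between two exponentials. Escaping from the SCE into cooperation takes about $e^{V/l}$ rounds. Reinforcement then lasts only until aspirations catch up, but this is enough to drive the probability of a defection down to about $e^{-Gl/h}$. Cooperation therefore survives for about $e^{Gl/h}$ rounds, and the two durations balance at $h=(G/V)l^2$. Most of the work lies in showing that the SCE determines the aspirations from which lock-in starts, and that no rarer history dominates the average.

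Slowly evolving aspirations are known to favor cooperation under other learning rules. The closest theorem is due to Karandikar et al. (1998), whose two players keep a satisfactory action for sure and whose aspirations are randomly perturbed. See also Posch et al. (1999), Cho and Matsui (2005) and Chasparis et al. (2013). Macy (1991) related stochastic collusion to learning speed and group size by simulation. Young (1998) derived the Kalai–Smorodinsky solution in two-player contract games from best replies with mistakes. The idea that the most restless player determines selection also underlies the max–min result of Wang and Wu (2026), where exploration rates are specified exogenously. Here the rare deviations are produced by the learning rule itself.

The use of path costs follows Freidlin and Wentzell (1998), and the one-dimensional integral in Proposition 4 has the form familiar from extinction problems (Assaf and Meerson, 2017). Lemma 3 adapts an infinite-product argument of Izquierdo et al. (2007).

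## 2. The BM model with habituation

There are $N\ge2$ players, and player $i$ has $m_i\ge2$ actions. An *outcome* $d$ lists one action for each player. To cover random matching, each round may include an independent chance move with a fixed, finitely supported distribution. An *event* $\omega$ consists of the outcome and the chance move, and pays $u_i(\omega)$ to player $i$. No player's payoff is constant. An outcome is *sure* if its payoffs do not depend on chance.

A state $(p,A)$ consists of mixed strategies $p_i$ and aspirations $A_i$. Players choose independently. Write $p(d)$ and $p(\omega)$ for the resulting probabilities and $u(p)$ for the expected payoff vector. After event $\omega$, player $i$ receives the stimulus

$$s_i=\frac{u_i(\omega)-A_i}{\sigma_i(A_i)},\qquad \sigma_i(a)=\max_{\omega'}|u_i(\omega')-a|,$$

and updates according to

$$p_i'=p_i+l\,|s_i|\,(t_i-p_i),\qquad A_i'=A_i+h\,(u_i(\omega)-A_i). \tag{1}$$

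If $s_i\ge0$, the player is *satisfied* and $t_i$ is the point mass on the action she chose. If $s_i<0$, she is *disappointed* and $t_i$ is uniform on her other actions. Here $0<l<1$ and $0<h\le1$. With two actions, (1) is exactly the rule of Macy and Flache (2002). It is invariant under positive affine changes of a player's payoffs.

Initial strategies are completely mixed. Aspirations start, and hence remain, in the convex hull of the payoff vectors. An *ultralong-run distribution* $\pi$ is a weak limit point, as $n\to\infty$, of the average of the laws of the first $n$ states. The *frequency* of $d$ is $\int p(d)\,d\pi$. Every result holds for all such $\pi$, so uniqueness is not needed. The *slow limit* means that $l\to0$ with $h\le l^{1+\alpha}$ for some fixed $\alpha>0$.

## 3. Attractors and lock-in

Write the first part of (1) as $p'=p+l\,v(\omega,p,A)$. With aspirations frozen and time measured in units of $1/l$ rounds, the expected motion is

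$$\dot p=\sum_\omega p(\omega)\,v(\omega,p,A). \tag{2}$$

Consider a player with two actions C and D, who chooses C with probability $x$. If $u_{\rm C}$ and $u_{\rm D}$ are the expected payoffs of the two actions and $u$ is her realized payoff, then (2) reads

$$\sigma(A)\,\dot x=x(1-x)(u_{\rm C}-u_{\rm D})+(1-2x)\,\mathrm E(A-u)^+ \tag{3}$$

(compare Börgers and Sarin, 2000). An SCE is an asymptotically stable rest point of (2). Call it *consistent* if $u(p)=A$.

Under habituation, the role of an SRE is played by the *lock-in set*

$$L_d=\{(p,A):\ p_i(d_i)>1-l^2\text{ for all }i\}.$$

Let $d$ be a sure outcome with $u_i(d)>A_i$ for all $i$, and let $p$ be completely mixed. Two numbers describe lock-in to $d$ from $(p,A)$.

The first is the *gain*

$$G(d,A)=\min_i\,[\psi_i(u_i(d))-\psi_i(A_i)],\qquad \psi_i(a)=\int_{\min u_i}^a\frac{dt}{\sigma_i(t)}.$$

Each repetition of $d$ multiplies player $i$'s probability of deviating by $1-ls_i$ and raises $\psi_i(A_i)$ by about $hs_i$. The player with the smallest gain is therefore the one most likely to end the lock-in.

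The second is the *cost*. A *control* is a piecewise continuous family $\mu_t$ of distributions on events. It generates the path $\dot p_t=\sum_\omega\mu_t(\omega)v(\omega,p_t,A)$ from $p_0=p$, at cost

$$\int\sum_\omega\mu_t(\omega)\log\frac{\mu_t(\omega)}{p_t(\omega)}\,dt .$$

Let $V^\rho(d,p,A)$ be the infimal cost of reaching $O_\rho=\{p_i(d_i)\ge1-\rho\text{ for all }i\}$ in finite time. Let $V(d,p,A)$ be its increasing limit as $\rho\downarrow0$. This limit is finite, since playing $d$ forever has finite cost.

## 4. Two ultralong-run regimes

The first two results apply to arbitrary finite games. All proofs are in Appendix A.

**Proposition 1.** *Let $p$ be completely mixed, and let $d$ be a sure outcome with $u_i(d)>A_i$ for all $i$. Put $G=G(d,A)$ and $V=V(d,p,A)$. For every $\delta>0$ there is a neighborhood $U$ of $(p,A)$ such that, eventually in the slow limit,*

$$\pi(L_d)\ge\pi(U)\exp\Big((G-\delta)\frac lh-\frac{V+\delta}{l}\Big).$$

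*In particular, if $\limsup h/l^2<G/V$, some neighborhood of $(p,A)$ has mass tending to zero.*

This applies to a completely mixed consistent SCE that is strictly Pareto dominated by a sure outcome, however strongly the SCE attracts the expected motion.

**Proposition 2.** *Suppose a player has two actions, and D pays her strictly more than C whatever the others and chance do. Let $x$ be her probability of C. There is a constant $K_0$ such that, for every $\delta>0$, some $c>0$ and all small $l$,*

$$\pi(x\ge\tfrac12+\delta)\le e^{-c/l}\qquad\text{whenever } K_0l^2\le h\le1 .$$

## 5. The Prisoner's Dilemma

Let $N$ be even. In every round the players are paired uniformly at random, and each pair plays a Prisoner's Dilemma with

$$T>R>P>S,\qquad 2P<T+S<2R .$$

The case $N=2$ is the usual repeated interaction. Let $X^*$ be the positive root of

$$(T-S)X^2+2(T-R)X=T+S-2P, \tag{4}$$

and define

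$$x^*=\frac{X^*}{1+X^*},\qquad A^*=\frac{T+S}{2}-(T-R)\,x^*.$$

Then $0<x^*<1/2$ and $P<A^*<R$. The state $z^*$ in which everyone cooperates with probability $x^*$ and aspires to $A^*$ is a consistent SCE (Lemma 6).

Let $L$ be the lock-in set of universal cooperation, and let $V_N$ be its cost from $z^*$. Its gain from $z^*$ is

$$G=\log\frac{4(T-A^*)(R-S)}{(T-S)^2}.$$

Put $\kappa_N=G/V_N$. The main result shows that the bound in Proposition 1 is exact here.

**Proposition 3.** *In the slow limit,*

$$\log\frac{\pi(L)}{1-\pi(L)}=G\,\frac lh-\frac{V_N}{l}+o\Big(\frac lh+\frac1l\Big).$$

*Moreover:*

(i) *if $\limsup h/l^2<\kappa_N$, then $\pi(L)\to1$;*

(ii) *if $\liminf h/l^2>\kappa_N$, then $\pi$ converges weakly to the point mass at $z^*$.*

Proposition 2 covers the range $h>l^{3/2}$. Hence $\pi(L)\to0$ whenever $l\to0$ and $\liminf h/l^2>\kappa_N$, with no further restriction on $h$.

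**Proposition 4.** *For $x^*<x<1$, let $\theta(x)$ be the unique positive solution of*

$$x^2e^{\theta(R-A^*)(1-x)}+(1-x)^2e^{\theta(A^*-P)(1-x)}+2x(1-x)e^{-\theta(T-S)x/2}=1. \tag{5}$$

*Then*

$$V_2=(T-A^*)\int_{x^*}^1\theta(x)\,dx,\qquad cN\le V_N\le \frac N2V_2,$$

*where $c>0$ depends only on the payoffs.*

For the payoffs $[4,3,1,0]$ used by Izquierdo et al. (2007), we have $x^*=1/3$, $A^*=5/3$ and $G=\log(7/4)$. Numerical quadrature gives $V_2\approx1.69$, so $\kappa_2\approx0.33$.

Thus habituation does not by itself rule out cooperation, even with arbitrarily weak stimuli. What matters is $Nh/l^2$. Equation (2) contains neither $l$ nor $h$, and its SCE describes the ultralong run on only one side of the threshold.

## 6. Selection among outcomes

With fixed aspirations, several SREs may each be reached with positive probability. Habituation ends every lock-in, so it can select among them.

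Consider a game without chance moves, in which each player's largest payoff is normalized to $1$. Call it a *$(\beta,\xi)$-bargaining game*, where $\beta,\xi>0$, if the following hold.

1. Each outcome is either a *failure*, paying $0$ to all, or an *agreement*, paying at least $\beta$ to all.
2. Whatever the others do, at most a fraction $\xi$ of any player's actions produce an agreement.
3. For each outcome, some agreement differs from it in every coordinate.

Let $w(d)=\min_iu_i(d)$ and $w^*=\max_dw(d)$.

**Proposition 5.** *In a $(\beta,\xi)$-bargaining game, if $l\to0$ and $h/l^2\to0$, the total frequency of outcomes with $w(d)<w^*-40\,\xi/\beta$ tends to zero.*

Two classes of games illustrate the result.

*Contract games.* Take a compact, convex, comprehensive bargaining set in $\mathbb R_+^N$ with disagreement point $0$ and ideal point $(1,\dots,1)$. Its points with positive coordinates on a grid of mesh $1/n$ are the contracts. Each player names a contract, which is implemented only under unanimity. Then $\xi/\beta=O(n^{1-N})$. As $n\to\infty$, the selected payoffs converge to the Kalai and Smorodinsky (1975) solution, provided that this point is Pareto optimal.

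*Games with useless actions.* Take any finite game with positive payoffs, and give every player additional actions that make all payoffs zero. With enough such actions, only maximizers of $w$ retain positive frequency. This holds regardless of which outcomes are Nash equilibria.

## 7. Conclusions

For slow learners in the Prisoner's Dilemmas considered here, the expected motion describes the ultralong run when $h/l^2$ exceeds $\kappa_N$. Below that value, the SCE only sets the aspirations from which ever longer spells of cooperation begin. In bargaining games, the same mechanism selects an equitable agreement among players who observe nothing but their own payoffs.

The results are asymptotic, and the time needed to see them can be exponentially long. They use common parameters, exact payoffs at the locked outcome, and the absence of trembles. The critical value $h/l^2=\kappa_N$, a closed form for $V_N$ when $N>2$, and a full characterization for arbitrary games remain open.

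## Appendix A. Proofs

**Notation.** A prime denotes the value after one round. The letters $c,K$ denote positive constants that may depend on quantities fixed earlier, but not on $l$, $h$ or the state. Rounding of numbers of rounds is ignored. Throughout, $l\le1/40$ and

$$\lambda=\frac{l(1+h)}{h(1-l)}.$$

In the slow limit, $\lambda\sim l/h$, every power of $1/h$ is $e^{o(l/h)}$, and both $l/h$ and $1/l$ are $o(1/h)$.

The function $\sigma_i$ is 1-Lipschitz and varies by at most a factor $2$. Hence $0\le\psi_i\le2$, and

$$\frac{h|s_i|}{1+h}\le|\psi_i(A_i')-\psi_i(A_i)|\le h|s_i|\min\Big\{2,\frac1{1-h}\Big\}. \tag{A.1}$$

**Lemma 1.** *Let $q$ be the probability that player $i$ assigns to a nonempty set $E$ of actions, and let $0\le q_0\le\min\{q,1/(20m_i)\}$. If $|E|\ge2$, or if she chooses an action outside $E$, then*

$$q'\ge q_0\exp\big(-\lambda[\psi_i(A_i')-\psi_i(A_i)]\big).$$

*In particular, while an action of initial probability $q$ is not chosen, its probability stays at least $\min\{q,1/(20m_i)\}e^{-2\lambda}$.*

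**Proof.** If $s_i\ge0$, then $q'\ge(1-ls_i)q_0\ge e^{-ls_i/(1-l)}q_0$, and (A.1) applies. If $s_i<0$, then $t_i(E)\ge1/m_i\ge20q_0$, so $q'\ge(1+19l|s_i|)q_0\ge e^{5l|s_i|}q_0$. By (A.1), the exponent required in this case is at most $5l|s_i|$. The last claim follows by induction, with $q_0=\min\{q,1/(20m_i)\}e^{-\lambda\psi_i(A_i)}$. □

**Lemma 2.** *Every ultralong-run distribution $\pi$ is stationary, and the following hold.*

(a) *Let $\Psi\ge0$ be finite at completely mixed states and satisfy $\mathrm E\Psi'\le\Psi-f+\bar f$ there. If $f\ge0$ is lower semicontinuous and $\bar f$ is bounded and upper semicontinuous, then $\int f\,d\pi\le\int\bar f\,d\pi$.*

(b) *If from every state in $B$ the process visits $B'$ within $n$ rounds with probability at least $a$, then $a\pi(B)\le(n+1)\pi(B')$.*

(c) *Let $B$ and $B'$ be disjoint. Suppose that from every state in $B$, with probability at least $a$, the process begins within $n$ rounds a stay of at least $M$ rounds in $B'$. Then $aM\pi(B)\le n\pi(B')$.*

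**Proof.** The chain is Feller on a compact space, so $\pi$ is stationary. For (a), note that strategies remain completely mixed, sum the inequality over time, and pass to the limit. Part (b) is a union bound for the stationary chain.

For (c), call a visit to $B$ successful if the stated event follows it. Each maximal stay in $B'$ of length at least $M$ accounts for at most $n$ successful visits. Compare expected counts for the stationary chain over a long interval. □

**Lemma 3.** *Fix a sure outcome $d$ and $\Gamma,\delta>0$. Eventually in the slow limit, the following holds from every state with $G(d,A)\ge\Gamma+\delta$. The probability that $d$ is played in each of the next $e^{\Gamma l/h}$ rounds is at least $p(d)e^{-K/l}$. If $p\in O_\rho$ with $\rho\le1/2$, it is at least $4^{-N}e^{-K\rho/l}$, with $K$ independent of $\rho$. On this event, all deviation probabilities are at most $e^{-\Gamma l/h}$ from round $K/h$ onwards.*

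**Proof.** Let $q_n$ be a player's deviation probability after $n$ repetitions of $d$. Choose $K$ so that after $K/h$ repetitions every $\psi_i(A_i)$ is within $\delta/2$ of $\psi_i(u_i(d))$. Until then all stimuli exceed some $c>0$, so $q_n\le q_0e^{-cln}$. Afterwards, (A.1) gives

$$q_n\le\exp\big(-(l/h)(1-h)(\Gamma+\delta/2)\big)\le e^{-\Gamma l/h}.$$

The required probability is the product over players of $\prod_n(1-q_n)$. For each player, the later rounds contribute at least $1/4$. The earlier rounds contribute at least $(1-q_0)\prod_{n\ge1}(1-e^{-cln})\ge(1-q_0)e^{-K/l}$. If $q_0\le\rho\le1/2$, they contribute at least $\exp(-2\sum_n\rho e^{-cln})\ge e^{-K\rho/l}$. □

**Lemma 4.** *The following hold eventually in the slow limit.*

(a) *Fix $\tau,\delta>0$. From any state, with probability at least $1-e^{-c/l}$, the strategies stay within $\delta$ of the solution of (2) for $\tau/l$ rounds, and the mean payoff vector is within $\delta$ of the time average of $u$ along that solution.*

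(b) *Fix $d$ and $(p,A)$ as in Proposition 1, and $\rho,\delta>0$. There are $\tau$ and a neighborhood of $(p,A)$ from which $O_\rho$ is reached within $\tau/l$ rounds with probability at least $e^{-(V(d,p,A)+\delta)/l}$.*

(c) *Fix $d$, $A$, a compact set of completely mixed profiles, and $\tau,\rho,\delta>0$. If $p$ lies in this set and the initial aspirations are close enough to $A$, then $O_\rho$ is reached within $\tau/l$ rounds with probability at most $e^{-(V^{2\rho}(d,p,A)-\delta)/l}$.*

**Proof.** Aspirations move by $O(h/l)=o(1)$ in $\tau/l$ rounds, and $v$ is Lipschitz in the state. Part (a) follows from the Azuma–Hoeffding and Gronwall inequalities.

For (b) and (c), let the initial state be within $\eta$ of $(p,A)$, and cut $[0,\tau]$ into intervals of length at most $\eta$. Classify sequences of events by their empirical distributions on these intervals. There are polynomially many classes in $1/l$, and each defines a piecewise constant control $\mu$.

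By Gronwall's inequality, every sequence in a class keeps the strategies within $O(\eta)+o(1)$ of the controlled path $p_t$. All these paths stay in a fixed compact set of completely mixed profiles, because a round multiplies each probability by at least $1-l$. Each sequence in the class therefore has log-probability

$$l^{-1}\Big(\int\sum_\omega\mu_t(\omega)\log p_t(\omega)\,dt+O(\eta)+o(1)\Big).$$

By Stirling's formula, the logarithm of the number of sequences in the class is $l^{-1}(-\int\sum_\omega\mu_t(\omega)\log\mu_t(\omega)\,dt+o(1))$. So the class has probability $\exp(-(\text{cost}+O(\eta)+o(1))/l)$.

Summing over classes gives (c). For (b), choose a class that approximates in $L^1$ a nearly optimal control reaching $O_{\rho/2}$. □

**Lemma 5.** *Consider a player as in Proposition 2. Let $\varepsilon$ be her probability of D, let $R$ be her largest payoff from C, and put*

$$F=\varepsilon^{-1}\exp\big(\lambda[\psi(R)-\psi(A)]^+\big).$$

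*For small $l$, any $h$, and any behavior of the others:*

(a) *For fixed $\rho\le1/4$, the probability that $\varepsilon$ reaches $[\rho,1]$ within $K\rho/l$ rounds is at least $\varepsilon\exp(-K\rho\log(1/\rho)/l)$, with $K$ independent of $\rho$.*

(b) *For $j=1,2$, always $(F')^j\le\frac32F^j$. If $\varepsilon<l^2$, then $\mathrm E[(F')^j;\,\varepsilon'<l^2]\le F^j-\frac12F^{j-1}$.*

(c) *There is $\theta_0>0$, depending only on the payoffs, such that $\mathrm E\,e^{-\theta_0(\varepsilon'-\varepsilon)/l}\le1-c\varepsilon$ whenever $\varepsilon\le1/2$.*

**Proof.** Whatever the others and chance do, either D would satisfy the player or C would disappoint her, by at least half the smallest payoff difference. Hence

$$\Pr(\varepsilon'\ge\varepsilon+cl)\ge\varepsilon\qquad\text{if }\varepsilon\le1/2. \tag{A.2}$$

A run of $J=\lceil\rho/(cl)\rceil$ such increases, stopped on reaching $\rho$, has probability at least $\varepsilon\prod_{j<J}(clj)$. The bound $n!\ge(n/e)^n$ gives (a).

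By (A.1), always $F'\le e^{5l}F/(1-l)\le e^{7l}F$, which gives the first claim of (b). Now let $\varepsilon<l^2$. If C is chosen, Lemma 1 gives $F'\le F$; here we use that $A\le A'\le R$ when C is satisfactory. Since D has probability $\varepsilon$, (A.2) yields

$$\mathrm E[(F')^j;\,\varepsilon'<l^2]\le F^j(1-\varepsilon+\varepsilon/2).$$

As $\varepsilon F\ge1$, this proves (b).

For (c), put $\Delta=(\varepsilon'-\varepsilon)/l\in[-\varepsilon,1]$. Equation (3) gives $\mathrm E\Delta\ge c\varepsilon$, so $\mathrm E\Delta^2\le\mathrm E\Delta+2\varepsilon\le K\,\mathrm E\Delta$. Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, with $y=\theta_0\Delta$ and $\theta_0$ small. □

The set $\{\varepsilon<l^2\}$ can be entered only from $\{l^2\le\varepsilon\le2l^2\}$. Applying Lemma 2(a) to $\Psi=F^j\mathbf 1\{\varepsilon<l^2\}$ with $j=1,2$ therefore gives

$$\pi(\varepsilon<l^2)\le4l^{-2}e^{2\lambda}\,\pi(l^2\le\varepsilon\le2l^2),\qquad\int\varepsilon^{-1}d\pi\le Kl^{-4}e^{4\lambda}. \tag{A.3}$$

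**Proof of Proposition 1.** We may assume $\delta<G$. Apply Lemma 3 with $\Gamma=G-\delta/2$ and margin $\delta/4$, and choose $\rho$ with $K\rho\le\delta/4$. By Lemma 4(b), from a small neighborhood $U$ of $(p,A)$ the process reaches $O_\rho$ within $\tau/l$ rounds with probability at least $e^{-(V+\delta/2)/l}$. If $U$ is small enough, the gain is then still at least $G-\delta/4$.

Thus, with probability at least $e^{-(V+\delta)/l}$, the process begins within $K/h$ rounds a stay of at least $\frac12e^{\Gamma l/h}$ rounds in $L_d$. Lemma 2(c) gives the inequality. The last claim follows by taking $\delta$ small. □

**Proof of Proposition 2.** Apply Lemma 2(a) to $\Psi=e^{-\theta_0\varepsilon/l}$. By Lemma 5(c),

$$\int_{\varepsilon<1/2}\varepsilon\,e^{-\theta_0\varepsilon/l}\,d\pi\le Ke^{-\theta_0/(2l)}.$$

Hence $\pi(l^2\le\varepsilon\le\frac12-\delta)\le Kl^{-2}e^{-\theta_0\delta/l}$ and $\pi(l^2\le\varepsilon\le2l^2)\le Kl^{-2}e^{-\theta_0/(2l)}$. If $h\ge24l^2/\theta_0$, then $2\lambda\le\theta_0/(4l)$. The first inequality in (A.3) completes the proof. □

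**Notation for the Prisoner's Dilemma.** Let $x_i=1-\varepsilon_i$ be player $i$'s probability of cooperating, and let $y_i$ be the mean of $x_j$ over $j\ne i$. Capital letters denote odds, so $X=x/(1-x)$ and $Y=y/(1-y)$. Put $g=T-R$ and $k=P-S$. Player $i$'s expected payoff $u(x_i,y_i)$ decreases in $x_i$ and increases in $y_i$.

**Lemma 6.** *Freeze $A\in[S,T]^N$ in (2).*

(a) *Every orbit in $[0,1)^N$ converges to a rest point in $[0,1)^N$. If $\min A>S$, every orbit not starting at $\mathbf 1$ lies in $[0,1)^N$ at all positive times.*

(b) *At a rest point in $[0,1)^N$, a player with the highest aspiration has $u_i<A_i$ if $A_i>A^*$. A player with the lowest aspiration has $u_i>A_i$ if $P<A_i<A^*$.*

(c) *If $A=A^*\mathbf 1$, the only rest point in $[0,1)^N$ is $x^*\mathbf 1$, and it is a consistent SCE.*

**Proof.** By (3),

$$\dot x_i\le-c\,x_i(1-x_i)\qquad\text{for }x_i\ge1/2. \tag{A.4}$$

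Thus an orbit in $[0,1)^N$ stays in a compact subset of it. If $x_i=1$, $y_i<1$ and $A_i>S$, then $\dot x_i<0$. This proves the second claim of (a).

Consider one player, with aspiration $a$. If $a\le P$, then $\mathrm E(a-u)^+\le kx(1-y)$. So $\dot x<0$ for $0<x<1$, and $x\to0$. If $a>P$, put $r=(a-R)^+\le g$. Then (3) becomes $\sigma\dot x=(1-x)^2(1-y)\Phi$, where

$$\Phi=a-P-(a-S)X^2-(g-r)XY-rX^2Y .$$

This function has a unique positive root $X=\chi(a,Y)<1$. The root is continuous, increasing in $a$ and nonincreasing in $Y$. Comparing $\Phi(X/t,tY)$ with $\Phi(X,Y)$ shows that

$$\chi(a,tY)>\chi(a,Y)/t\qquad(t>1). \tag{A.5}$$

We also need the following fact.

(∗) *If the odds of several probabilities grow by factors at most $t\ge1$, the odds of their mean grow by a factor at most $t$.*

It follows from Jensen's inequality, since $x\mapsto tx/(1-x+tx)$ is increasing and concave.

Let $X_i^+$ and $X_i^-$ be the upper and lower limits of $X_i$ along an orbit. Let $Y_i^\pm$ be the odds of the mean of the other players' $x_j^\pm$. For $A_i>P$, the sign of $\Phi$ gives

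$$0<\chi(A_i,Y_i^+)\le X_i^-\le X_i^+\le\chi(A_i,Y_i^-).$$

Suppose the largest ratio $t=X_i^+/X_i^-$ among these players exceeds $1$. By (∗), $Y_i^+\le tY_i^-$. Then (A.5) makes every ratio strictly smaller than $t$, a contradiction. This proves (a).

At a rest point, $A_j\ge A_i$ implies $x_j\ge x_i$. Otherwise $x_i>0$, so both aspirations exceed $P$, and $t=X_i/X_j$ is finite and exceeds $1$. By (∗), $Y_j\le tY_i$. Therefore $X_j\ge\chi(A_i,tY_i)>X_i/t$, again a contradiction. So a player with the highest aspiration has $y_i\le x_i$, and one with the lowest has $y_i\ge x_i$.

For $P<a\le R$, the equation $\Phi=0$ reads $(a-S)X^2+gXY=a-P$. Hence the increasing function

$$\hat X(a)=\Big(\frac{a-P}{a-S+g}\Big)^{1/2}$$

lies between $X$ and $Y$. Direct substitution gives

$$u(\hat x,\hat x)-a=\frac{\hat X\,\big[T+S-2P-2g\hat X-(T-S)\hat X^2\big]}{(1+\hat X)^2(1-\hat X)} .$$

Also, (4) gives $0<X^*<1$ and $(A^*-P)(1-X^{*2})=(k+g)X^{*2}$. Thus $A^*>P$ and $\hat X(A^*)=X^*$. So $u(\hat x,\hat x)-a$ has the sign of $A^*-a$.

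The monotonicity of $u$ now proves (b) when $A_i\le R$. If the highest aspiration exceeds $R$, then $u(x_i,y_i)\le u(x_i,x_i)<R<A_i$.

For $A=A^*\mathbf 1$, the ordering forces all $x_i$ to be equal, and hence equal to $x^*$. By (A.5), the cubes $\{X^*/t\le X_i\le tX^*\text{ for all }i\}$ are forward invariant. This proves (c). □

For $0<\rho<1/2$, let $\Omega_\rho=\{\min_ix_i\le1-\rho\}$. Define

$$W^*(A)=\max\Big\{\max A-A^*,\ \frac{2(T-A^*)}{A^*-P}\,(A^*-\min A)\Big\}.$$

Then $W^*\le T-A^*$ exactly when $\min A\ge(A^*+P)/2$.

**Lemma 7.** *Fix $\delta>0$ and $0<\rho<1/2$, and take the slow limit. Consider one of the following cases.*

(i) *$W=A^*-\min A$ lies in $[\delta,(A^*-P)/2]$, and $x\in\Omega=[0,1]^N$.*

(ii) *$W=\max A$ is at least $(A^*+R)/2$, and $x\in\Omega=[0,1-\rho]^N$.*

(iii) *$W=W^*$ lies in $[\delta,T-A^*]$, and $x\in\Omega=\Omega_\rho$.*

*There are $\tau,c,\nu>0$ such that, with probability at least $1-e^{-c/l}$, a block of $\tau/l$ rounds lowers $W$ by at least $ch/l$ and ends with $x\in\Omega$. Over such a block, the expectation of $e^{\nu W/h}$ is at least halved.*

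*In addition:*

(iv) *For each $r>0$ there are $\tau,c,\delta'>0$ with the following property. If $x\in\Omega_\rho$ and $W^*\le\delta'$, the mean distance of $x$ from $x^*\mathbf 1$ over $\tau/l$ rounds is less than $r$ with probability at least $1-e^{-c/l}$.*

**Proof.** In each case $\Omega$ is compact and forward invariant by (A.4), and its orbits converge by Lemma 6. So every invariant measure of (2) on $\Omega$ is carried by rest points.

The function $W$ is a maximum of finitely many affine functions $\ell$. Where $\ell(A)=W(A)$, the quantity $\nabla\ell\cdot(u(x)-A)$ is negative at every rest point in $\Omega$. This follows from Lemma 6(b) and, at the rest point $\mathbf 1$ in case (i), from $R>A^*$.

Its time average along (2) is then at most $-c$ over all sufficiently long intervals, uniformly in $x$ and in such $A$. Otherwise, by compactness, a limit of occupation measures would be an invariant measure with nonnegative integral. Fix such an interval length $\tau\ge1$. By continuity, a negative bound persists where $\ell$ is close to $W$.

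During a block, $A$ changes by $(h\tau/l)(\text{mean payoff}-A+o(1))$, which is $o(1)$. Hence only those $\ell$ close to $W$ matter. Lemma 4(a) gives the decrease of $W$, and with (A.4) it gives the return to $\Omega$.

A block never changes $W$ by more than $Kh/l$. So the expectation of $e^{\nu W/h}$ is multiplied by at most $e^{-\nu c/l}+e^{(\nu K-c)/l}$. This is below $1/2$ for $\nu<c/K$ and small $l$.

For (iv), apply the same averaging argument to $|x-x^*\mathbf 1|-r/2$ at $A=A^*\mathbf 1$, and use continuity in $A$. □

Call a set *negligible* if, for some $c>0$, its mass is eventually at most $e^{-c/h}$ in the slow limit.

**Lemma 8.** *For each $\gamma>0$, the states in which some action has probability less than $\zeta=e^{-\gamma/h}$ form a negligible set.*

**Proof.** For D this follows from (A.3) and Markov's inequality. For C, suppose that $x_i<\zeta$ at time $t$, and consider the preceding $3n$ rounds, where $n=h^{-4}$. Put $\zeta'=2\zeta e^{2\lambda}$.

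If $i$ chose C in these rounds, Lemma 1 shows that $x_i<\zeta'$ when she last did so. The probability of this is at most $3n\zeta'$.

Otherwise, Lemma 1 gives $x_i<\zeta'$ throughout, and all her payoffs are $P$ or $T$. After the first $n$ rounds, $A_i\ge P-h^2$. From then on, a payoff $T$ followed by $P$ would disappoint her by at least $ch$ and make $x_i\ge clh>\zeta'$. So either her middle $n$ payoffs all equal $P$, or her last $n$ payoffs all equal $T$. It remains to show that such runs are unlikely.

Let $n_0$ be the first time by which somebody has cooperated and everyone has received a payoff other than $S$. It is finite almost surely. Indeed, a constant payoff stream generates summable stimuli, so the probabilities of the player receiving it stay bounded away from zero. After time $n_0$, two facts hold.

- A player who has just received $S$ has $\varepsilon\ge clh$. Her current run of payoffs $S$ began with an aspiration of at least $S+hk$. Its first round gave $\varepsilon\ge clh$, and further payoffs $S$ cannot lower $\varepsilon$.
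- If everyone has just defected, somebody has $x\ge clh$. The sum of aspirations is always at least $NP$. The current run of universal defection therefore began with that sum at least $NP+h(T+S-2P)$. So somebody was disappointed by at least $ch$, and further payoffs $P$ cannot lower that player's $x$.

The pairing is uniform and independent of the actions. Hence, after $n_0$, any two further rounds end a run of payoffs $T$, or of payoffs $P$, with conditional probability at least $clh$. It follows that

$$\limsup_{t\to\infty}\Pr(x_i<\zeta\text{ at time }t)\le3n\zeta'+2(1-clh)^{n/2-1}.$$

The right side is at most $e^{-c/h}$. The set $\{x_i<\zeta\}$ is open, so the bound passes to $\pi$. □

**Lemma 9.** *For each $\delta>0$, the set $\{\min A\le A^*-\delta\}$ is negligible.*

**Proof.** Put $W=A^*-\min A$. It suffices to treat $\{W\ge3\delta\}$ for small $\delta$. Let $\Psi=\exp(\nu\min\{W,4\delta\}/h)$, and consider a block from Lemma 7(i). The expectation of $\Psi$ after the block is at most $\Psi/2$ if $\delta\le W\le4\delta$. It is at most $\Psi$ if $W>4\delta$, and at most $e^{2\nu\delta/h}$ if $W<\delta$. By stationarity, the band $B=\{3\delta\le W\le4\delta\}$ has mass at most $2e^{-\nu\delta/h}$. Note that $W$ cannot jump over this band.

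Next let $U=\{W\ge3\delta,\ \max A\le(A^*+R)/2\}$. Start in $U$ with all $x_i\ge e^{-\gamma/h}$. By Lemma 3, with probability at least $e^{-N\gamma/h-K/l}$, everyone cooperates long enough to visit $B$ within $K/h$ rounds. Taking $\gamma$ small, Lemmas 2(b) and 8 show that $U$ is negligible.

Finally, start from any state with $W\ge3\delta$ and all $\varepsilon_i\ge e^{-\gamma/h}$. Apply Lemma 5(a) to each player in turn. This takes $O(1/l)$ rounds, during which no probability shrinks by more than a constant factor. So, for some fixed $\rho$, the process reaches $[0,1-\rho]^N$ with probability at least $e^{-N\gamma/h-K/l}$.

By Lemma 7(ii), $O(l/h)$ blocks then bring $\max A$ down to $(A^*+R)/2$, with probability at least

$$(1-e^{-c/l})^{Kl/h}=e^{-o(l/h)}.$$

By that time the process has visited $U\cup B$. Apply Lemmas 2(b) and 8 once more, with $\gamma$ small. □

**Proof of Proposition 3.** Write $V=V_N$; it is positive by Proposition 4, whose proof is independent of this one. Fix a small $\delta>0$, and put $\mathcal G=\{\min A\ge A^*-\delta\}$ and $\Lambda=l/h+1/l$.

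*Step 1: return to the SCE.* Let $U$ be any neighborhood of $z^*$. From every state in $\mathcal G\setminus L$, the process reaches $U$ within $K/h$ rounds with probability at least $e^{-\delta\Lambda}$.

Indeed, some player has $\varepsilon_i\ge l^2$. By Lemma 5(a), for a small fixed $\rho_1$, the process reaches $\Omega_{\rho_1}$ with probability at least $e^{-\delta/l}$. Aspirations move by $o(1)$ meanwhile. Then $O(l/h)$ blocks of Lemma 7(iii), followed by one of Lemma 7(iv), lead to $U$ with probability at least $e^{-o(l/h)}$.

*Step 2: persistence near the SCE.* Choose $\rho$ so that $V^{2\rho}\ge V-\delta$ at $z^*$. For all small $\delta'>0$, let

$$B^*=\{\min_ix_i<1-\rho,\ W^*\le\delta'\}.$$

We show that, from some neighborhood of $z^*$, the process stays in $B^*$ for $e^{(V-4\delta)/l}$ rounds with probability at least $1/2$.

At $z^*$ the vectors $v(\omega)$ have mean zero and span $\mathbb R^N$. To see this, note that universal cooperation gives a positive multiple of $\mathbf 1$. Exchanging the roles within a single mismatched pair $(i,j)$ changes $v$ by a nonzero multiple of the difference of the $i$th and $j$th unit vectors, because $T-A^*\ne A^*-S$.

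Thus, near $x^*\mathbf 1$, any small velocity is produced by a small perturbation of $p(\cdot)$ that depends continuously on position and velocity. Every point of a small closed ball around $x^*\mathbf 1$ can therefore be reached along a segment at cost at most $\delta$. It follows that $V^{2\rho}\ge V-2\delta$ on this ball.

Apply Lemma 7(iv) with the radius of the ball, and choose an integer $M$ with $cM\ge V$. Suppose the process starts in the ball and first leaves $B^*$ by entering $O_\rho$. Then one of two things has happened.

- It went from the ball to $O_\rho$ within $(M+1)\tau/l$ rounds.
- It missed the ball during $M$ consecutive blocks that started in $B^*$.

For each starting round and small $\delta'$, these events have probabilities at most $e^{-(V-3\delta)/l}$ and $e^{-V/l}$, by Lemmas 4(c) and 7(iv) respectively. A union bound makes such an exit within $e^{(V-4\delta)/l}$ rounds have probability $o(1)$.

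For an exit through the aspirations, start with $W^*\le\delta'/4$ and use the blocks of Lemma 7(iii). While the process is in $B^*$, each block raises the expectation of $e^{\nu W^*/h}$ by at most $e^{\nu\delta'/(2h)}$. An exit requires $W^*\ge3\delta'/4$ at the preceding block boundary. By optional stopping, its probability within the stated time is at most $2e^{V/l}e^{-\nu\delta'/(4h)}=o(1)$. This proves the claim.

Steps 1 and 2 and Lemma 2(c) give

$$\pi\big(\mathcal G\setminus(L\cup B^*)\big)\le e^{-V/l+6\delta\Lambda}\,\pi(B^*). \tag{A.6}$$

*Step 3: upper bound.* Let $\Psi=\mathbf 1_L\min_iF_i$, with $F_i$ as in Lemma 5. On $L$, Lemma 5(b) applied to a minimizing player gives $\mathrm E\Psi'\le\Psi-\frac12$. The set $L$ can be entered only from $L'=\{l^2\le\max_i\varepsilon_i\le2l^2\}$, where

$$\Psi'\le2l^{-2}\exp\big(\lambda[\psi(R)-\psi(\min A)]^+\big).$$

Since $G=\psi(R)-\psi(A^*)$, Lemma 2(a) yields

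$$\pi(L)\le4l^{-2}\big[e^{\lambda(G+K\delta)}\pi(L'\cap\mathcal G)+e^{2\lambda}\pi(\mathcal G^c)\big], \tag{A.7}$$

with $K$ independent of $\delta$. It also yields $\pi(L)\le4l^{-2}e^{2\lambda}\pi(L^c)$, so that $\pi(L^c)\ge e^{-3\lambda}$. With Lemma 9 this gives

$$\pi(\mathcal G^c)\le e^{-c/h}\pi(L^c). \tag{A.8}$$

Now $L'$ is disjoint from $L\cup B^*$, and $B^*\subset L^c$. Substituting (A.6) and (A.8) into (A.7) gives

$$\pi(L)\le\pi(L^c)\exp\big(Gl/h-V/l+K\delta\Lambda\big).$$

*Step 4: lower bound.* Take $U$ from Proposition 1 at $z^*$. Step 1, Lemma 2(b) and (A.8) give $\pi(U)\ge e^{-2\delta\Lambda}\pi(L^c)$. Hence

$$\pi(L)\ge\pi(L^c)\exp\big(Gl/h-V/l-3\delta\Lambda\big).$$

Since $\delta$ is arbitrary, the formula follows, and with it (i).

In case (ii), $\pi(L)\to0$ and $\Lambda=O(1/l)$. For small $\delta$, (A.6) and Lemma 9 give $\pi(B^*)\to1$, however small $\delta'$ is. So aspirations converge to $A^*\mathbf 1$. Lemma 7(iv) and stationarity give $\int|x-x^*\mathbf 1|\,d\pi\to0$. □

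**Proof of Proposition 4.** Rescale payoffs so that $\sigma(A^*)=T-A^*=1$. Put $a=R-A^*$, $b=A^*-P$ and $m=(T-S)/2$, and let $H(x,\theta)$ be the left side of (5).

This function is strictly convex in $\theta$, equals $1$ at $\theta=0$, and tends to infinity with $\theta$. Its slope at $\theta=0$ vanishes for $x=x^*$ and is negative for $x^*<x<1$. Hence $\theta(x)$ exists, is continuous, and tends to $0$ as $x\downarrow x^*$. The first term of (5) shows that it is bounded. Set $\theta(x)=0$ for $x\le x^*$.

*Lower bound for $N=2$.* Write $(x_1,x_2)=(\bar x+w,\bar x-w)$, so that $|w|\le1/2$. Let $\Delta$ be the change in $\bar x$ divided by $l$. It equals $a(1-\bar x)$ after CC and $b(1-\bar x)$ after DD. The two mismatches give $\Delta=-m\bar x\pm gx^*w$, with probabilities $\bar x(1-\bar x)+w^2\pm w$.

Let $\bar x\ge x^*$, $\theta=\theta(\bar x)$ and $z=\theta gx^*$. For $w\ne0$, using $e^{\theta\Delta}\ge1$ after CC and DD,

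$$\mathrm Ee^{\theta\Delta}-H(\bar x,\theta)\le2w^2\Big[-1+e^{-\theta m\bar x}\Big(\cosh zw+\frac{\sinh zw}{w}+\frac{\cosh zw-1}{4w^2}\Big)\Big].$$

The expression in parentheses increases with $|w|$. It is therefore at most its value at $|w|=1/2$, which is $2e^{z/2}-1\le e^z$. The assumption $T+S<2R$ says that $g<m$, so $z\le\theta m\bar x$. Hence $\mathrm Ee^{\theta\Delta}\le1$, and this is also true for $w=0$.

For any distribution $\mu$ on events, Jensen's inequality gives

$$\sum_\omega\mu(\omega)\log\frac{\mu(\omega)}{p(\omega)}\ge\theta\sum_\omega\mu(\omega)\Delta(\omega)-\log\mathrm Ee^{\theta\Delta}. \tag{A.9}$$

So every control has running cost at least $\theta(\bar x)\,\dot{\bar x}$. Integrating gives $V_2\ge\int_{x^*}^1\theta(x)\,dx$.

*Upper bound.* On the diagonal, use the control proportional to $p(\omega)e^{\vartheta\Delta(\omega)}$, with $\vartheta=\theta(x)+\delta$. The two mismatches have equal weight, so the path stays on the diagonal. Its velocity is $\partial_\vartheta\log H(x,\vartheta)>0$. Its running cost is $\vartheta\dot x-\log H(x,\vartheta)\le\vartheta\dot x$. Letting $\delta\to0$ proves the formula for $V_2$.

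For general $N$, keep the pairing uniform and apply this control independently to each pair. This gives $V_N\le NV_2/2$.

*Lower bound for general $N$.* Put $\theta_i=\theta_0/2$ if $x_i>1/2$, and $\theta_i=0$ otherwise. Given the pairing, the pairs are independent. Lemma 5(c) and the Cauchy–Schwarz inequality within each pair give $\mathrm E\exp(\sum_i\theta_iv_i)\le1$, where $v_i$ is the change in $x_i$ divided by $l$. As in (A.9), the running cost is at least $\sum_i\theta_i\dot x_i$. Since $x^*<1/2$, integration gives $V_N\ge N\theta_0/4$. □

**Proof of Proposition 5.** Put $\eta=\xi/\beta$. We may assume $40\eta<w^*$, so that $\xi<1/40$ and $m_i\ge1/\xi>40$. All players have the same function $\psi$, with slope between $1$ and $2$. Aspirations satisfy $\min A\ge\beta\max A$.

Let $f$ be the probability of failure, and let $Q_i$ be the sum of player $i$'s two smallest action probabilities. Condition 2 gives $f\ge Q_i$ for each $i$. Condition 3 shows that agreement has probability at least $\prod_i(Q_i/2)$.

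Let $\bar m=\max_im_i$. By Lemma 1, for each $q\le1/(20\bar m)$ the closed set

$$\{Q_i\ge qe^{-\lambda\psi(A_i)}\text{ for all }i\}$$

is invariant. The initial state lies in one of these sets with $q>0$. So, almost surely, some agreement is followed by a failure. From then on the state lies in the set with $q=\beta lh/\bar m$, which therefore carries $\pi$. We work in this set.

Put $\Gamma=\psi(w^*)-25\eta$ and $B=\{f\ge e^{-\Gamma l/h}\}$. Eventually, $B$ contains every state with $\min A\le w^*-30\eta$.

*Claim.* From any state in $B$, with probability at least $e^{-(\Gamma+o(1))l/h}$, the process reaches within $K/h$ rounds a state where $\max A\le11\eta$ and every action has probability at least $q/2$.

Suppose first that $\min A\ge\beta h$. A failure then gives probability at least $q$ to every action that was not chosen. By condition 2, there is a second failure in which everyone switches action. After it, all probabilities are at least $q/2$. Call these two rounds a *refresh*; a refresh has probability at least $fq^N$. There are three cases.

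*Case 1: $\beta h\le\min A\le11\xi$.* A refresh suffices.

*Case 2: $\min A<\beta h$.* Then $\max A<h$, so every $Q_i\ge q/2$. An agreement has probability at least $(q/4)^N$. It leaves $\beta h\le A_i\le2h$ for all $i$ and $f\ge q/2$. A refresh then suffices.

*Case 3: $\min A>11\xi$.* Consider $K/l$ consecutive failures. The first has probability at least $e^{-\Gamma l/h}$. After $j$ failures, $f\ge Q_1\ge c\min\{jl,1\}$. So the rest have probability at least $e^{-O(1/l)}=e^{-o(l/h)}$. For large $K$, they leave $p_i(a)\le2/m_i$ for all $i$ and $a$, with $\min A>10\xi$.

Now suppose that all $p_j(a)\le4/m_j$ and $\min A\ge10\xi$. By condition 2, given any action of any one player, agreement has probability at most $4\xi$. Hence, whenever $p_i(a)\ge2/m_i$, equation (2) gives

$$\sigma(A_i)\,\dot p_i(a)\le4\xi\,p_i(a)-(1-4\xi)A_i\Big(p_i(a)-\frac1{m_i-1}\Big)\le-0.3\,\xi\,p_i(a).$$

Expected payoffs are at most $4\xi$. Consider a block of $1/l$ rounds that starts with all $p_i(a)\le3/m_i$ and $\min A\ge10\xi$. By Lemma 4(a), with probability at least $1-e^{-c/l}$, it ends with all $p_i(a)\le3/m_i$ and lowers every aspiration by at least $5\xi h/l$.

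So, with probability at least $e^{-o(l/h)}$, after $O(l/h)$ blocks we have $9\xi\le\min A<10\xi$ and $f\ge0.9$. A refresh completes the proof of the claim.

Let $d^*$ maximize $w$. At a state described in the claim, $G(d^*,A)\ge\psi(w^*)-22\eta=\Gamma+3\eta$. By Lemma 3, with probability at least $(q/2)^Ne^{-K/l}=e^{-o(l/h)}$, the outcome $d^*$ is repeated for $e^{(\Gamma+2\eta)l/h}$ rounds. After the first $K/h$ of them, the state lies outside $B$. Lemma 2(c) now gives $\pi(B)\le e^{-\eta l/h}$ eventually.

Outside $B$, all aspirations exceed $w^*-30\eta$. An outcome with $w(d)<w^*-40\eta$ therefore disappoints some player by at least $10\eta$. This makes her $Q_i'\ge cl$, so the next state lies in $B$. By stationarity, such outcomes have total frequency at most $2\pi(B)$, which tends to zero. □
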